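# From vicious walkers to a diffusion for the complex spectrum of real elliptic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $N$ Brownian motions start from one point and are conditioned not to meet up to a time $T$, their positions at a time $t\le T$ are distributed as the eigenvalues of the two-matrix model of Pandey and Mehta. For $t>T$ the parameter of that model is imaginary, the matrix belongs to the real elliptic Ginibre ensemble, and eigenvalues leave the real axis. We ask what their imaginary parts are in terms of the walkers. After time $T$ we turn two walkers that meet into a conjugate pair of points, driven by their own paths and by a purely vertical force. We prove, for every finite $N$ and each fixed $t>T$, that this closed diffusion has the law of the whole complex spectrum. Its vertical motion is solved at all times jointly: given the eigenvalues of an auxiliary antisymmetric Gaussian matrix, the heights are independent Bessel processes with drift, started at exponential times. This yields a representation of the imaginary parts of real Ginibre eigenvalues by conditionally independent variables, the joint law of all the pairing times, and limit theorems as $N\to\infty$. With other initial data, the same force produces the complex and quaternion elliptic ensembles at fixed times.

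## I. INTRODUCTION

Fisher's vicious walkers are random walkers on a line that destroy each other on meeting [1]. Katori and Tanemura [2] studied the diffusion limit of $N$ such walkers, started together and conditioned to survive up to a time $T$. To state their result, let $G$ be an $N\times N$ matrix of independent real standard Gaussian variables. Put $S=(G+G^{\mathsf T})/2$, $A=(G-G^{\mathsf T})/2$ and

$$
M_t=\sqrt t\,\Big(S+\sqrt{t/T-1}\;A\Big).\tag{1}
$$

For $t\le T$ this is the Hermitian matrix of Pandey and Mehta [3] with parameter $\alpha^2=1-t/T$. It is shown in [2] that its eigenvalues have the law of the walkers at time $t$.

The matrix (1) still makes sense for $t>T$. It is then real and nonsymmetric, and belongs to the real elliptic ensemble [4] with parameter $\tau=2T/t-1$. At $t=2T$ it is a real Ginibre matrix [5]. The probability that all its eigenvalues are real is $(T/t)^{N(N-1)/4}$ [6,7], where one recognizes Fisher's survival exponent. In general, however, eigenvalues leave the line on which the walkers live. The question of this paper is *what their imaginary parts are in terms of the walkers, and how they move*.

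The closest earlier work concerns the real eigenvalues. Tribe and Zaboronski [8] found that their bulk limit is a fixed-time law of annihilating Brownian motions, and the edge is treated in [9]. The agreement does not extend to several times when the matrix performs a Brownian motion [10]. In that evolution the equations for the eigenvalues also contain eigenvector overlaps [11], so they do not close as Dyson's equations [12] do. Closed equations with the full Coulomb force are known for the complex Ginibre ensemble [13], but they involve no real eigenvalues.

Here we consider a configuration $Z(t)\subset\mathbb C$, symmetric under conjugation, whose points obey

$$
dz=dW_z+i\,\mathrm{Im}\Big[\frac zt-\sum_{\zeta\in Z(t),\,\zeta\ne z}\frac1{z-\zeta}\Big]dt .\tag{2}
$$

The noise $W_z$ is a real Brownian motion for a real point and a complex one for a point of the upper half-plane, with $E|dW_z|^2=dt$. The force vanishes on the real axis, so real points move freely. Two real points that meet become a conjugate pair. We start from the walkers of [2] at time $T$ and prove the following for every $N\ge2$.

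(i) For each fixed $t>T$, $Z(t)$ has the law of the whole spectrum of $M_t$. This comes from an identity on path space, analogous to the generalized Imhof relation of [2,14].

(ii) The imaginary parts can be solved as processes. Their asymptotic speeds $y_k$ are distributed as the positive eigenvalues of $iA/\sqrt T$. Given the speeds, they are independent. Each stays at zero for an exponential time of rate $y_k^2$ and then moves as a three-dimensional Bessel process with drift $y_k$.

(iii) Hence the imaginary parts of the eigenvalues of $M_t$ arise, in law, from an antisymmetric Gaussian spectrum by independent displacements. This may be compared with Kostlan's theorem on the moduli of complex Ginibre eigenvalues [15].

We also derive multitime limit theorems as $N\to\infty$ with $T$ fixed, and versions of (i) for the complex and quaternion ensembles. Projecting (i) on the real axis gives a statement about real eigenvalues and real parts alone. That projection does not involve the force in (2), and our subject is the vertical motion and its coupling to the horizontal one.

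Two ideas are borrowed. Letting destroyed walkers continue unseen is used by Śniady and Urbán [16] to obtain determinantal formulas. The proof of (i) is an intertwining argument in the manner of Rogers and Pitman [17], who also studied the Bessel process with drift.

## II. MODEL AND CONTINUED DENSITY

### A. Dead pairs and their heights

Fix $N\ge2$ and $T>0$, and write $N=2\nu+\epsilon$ with $\epsilon\in\{0,1\}$. For $z\in\mathbb C^N$ put $h(z)=\prod_{j<k}(z_k-z_j)$ and

$$
\Phi(t,z)=C\,t^{-N^2/2}\,h(z)\,e^{-\sum_j z_j^2/2t},\qquad
C=\frac{T^{N(N-1)/4}}{2^{N/2}\prod_{j=1}^N\Gamma(j/2)}.\tag{3}
$$

At time $T$ the walkers $X_1<\dots<X_N$ have the density $\Phi(T,\cdot)$, which is that of the Gaussian orthogonal ensemble [2]. Afterwards they are independent standard Brownian motions.

All walkers are *alive* at time $T$. When two living walkers meet, both *die*. Dead walkers keep moving but take no part in later deaths. Brownian motion avoids subspaces of codimension two, and two independent walkers eventually meet. So almost surely there are exactly $\nu$ death times $T<\sigma_1<\dots<\sigma_\nu<\infty$, each involving one pair.

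If the walkers $j<l$ die at time $\sigma_k$, put

$$
a_k=\tfrac12(X_j+X_l),\qquad \beta_k=\tfrac12(X_l-X_j).
$$

We give this pair a *height* $b_k$ and set $z_k=a_k+ib_k$. The configuration $Z(t)$ consists of the living walkers and the points $z_k,\bar z_k$ of the dead pairs. The height is zero on $[T,\sigma_k]$, and for $t>\sigma_k$

$$
b_k(t)=\beta_k(t)+\int_{\sigma_k}^t\mathrm{Im}\Big[\frac{z_k(s)}s-\sum_{\zeta\in Z(s),\,\zeta\ne z_k(s)}\frac1{z_k(s)-\zeta}\Big]ds .\tag{4}
$$

This is the precise meaning of (2). A solution is required to be continuous, with $b_k>0$ after $\sigma_k$ and with distinct $z_k$.

**Proposition 1.** *Almost surely (4) has exactly one solution on $[T,\infty)$.*

Thus $Z$ is a function of the $N$ original paths. The proof is in Sec. II C.

### B. Continued density

Suppose that $m$ pairs are dead and $n=N-2m$ walkers are alive. We regard each height as the length of a vector, $b_k=|\mathbf b_k|$ with $\mathbf b_k\in\mathbb R^3$. A state is then

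$$
w=(x,a,\mathbf b)\in\mathbb R^n\times\mathbb R^m\times(\mathbb R^3)^m .
$$

Throughout, $dx$ is Lebesgue measure on $\{x_1<\dots<x_n\}$. Define

$$
R(w)=\prod_{j,k}|z_k-x_j|^2\prod_{k<l}|z_k-z_l|^2|z_k-\bar z_l|^2 .
$$

This is a polynomial in $w$, because with $d=a_k-a_l$

$$
|z_k-z_l|^2|z_k-\bar z_l|^2=d^4+2d^2(b_k^2+b_l^2)+(b_k^2-b_l^2)^2 .\tag{5}
$$

The continuation of (3) that we need is the smooth function

$$
\begin{aligned}
F_m(t,w)&=\frac{\Phi\big(t,(x,\bar z_1,z_1,\dots,\bar z_m,z_m)\big)}{\prod_k 2ib_k}\\
&=Ct^{-N^2/2}h(x)R(w)\exp\Big(-\frac{|x|^2}{2t}-\sum_k\frac{a_k^2-b_k^2}{t}\Big).
\end{aligned}\tag{6}
$$

It is positive on the open set $E_m=\{x_1<\dots<x_n,\ R>0\}$. It has two properties on which everything rests.

The first is the equation

$$
\partial_tF_m=\tfrac12\Delta_xF_m+\tfrac14\Delta_aF_m-\tfrac14\Delta_{\mathbf b}F_m .\tag{7}
$$

Indeed, let $p_t$ be the standard heat kernel. Since $(-\partial)^lp_t(z)=t^{-l}(z^l+\cdots)p_t(z)$,

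$$
\Phi(t,z)=C(2\pi)^{N/2}\det_{1\le j,l\le N}\big[(-\partial)^{l-1}p_t(z_j)\big].\tag{8}
$$

Hence $\partial_t\Phi=\frac12\sum_j\partial_{z_j}^2\Phi$. For the two variables $a\pm ib$ we have $\partial_z^2+\partial_{\bar z}^2=\frac12(\partial_a^2-\partial_b^2)$. A radial function on $\mathbb R^3$ satisfies $\Delta f=b^{-1}\partial_b^2(bf)$. Together these give (7).

The second property is a matching condition. Let $x_j=x_{j+1}$ in $w$. Let $w^+$ be obtained by deleting these two coordinates and adding $(a_{m+1},\mathbf b_{m+1})=(x_j,0)$. Write $\partial_g$ for the derivative in the gap $g=x_{j+1}-x_j$ at fixed midpoint. Comparison of the factors in (6) gives

$$
F_m(t,w)=0,\qquad \partial_gF_m(t,w)=F_{m+1}(t,w^+).\tag{9}
$$

### C. Construction of the process

On $\{R>0\}$, with no ordering imposed on $x$, consider the diffusion with generator

$$
\mathcal L=\tfrac12\Delta_x+\tfrac14\Delta_a+\tfrac14\Delta_{\mathbf b}
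+\Big(\frac{\mathbf b}t+\tfrac12\nabla_{\mathbf b}\log R\Big)\cdot\nabla_{\mathbf b}.\tag{10}
$$

Its drift is smooth, and equals $\frac12\nabla_{\mathbf b}\log F_m$ on $E_m$.

We first show that it exists for all $t\ge T$. Put $V=\log R$, which is harmonic in each $z_k$. Where all $b_k>0$,

$$
\mathcal LV=\Big(\tfrac12\Delta_xV+\sum_k\frac{\partial_{b_k}V}{2b_k}\Big)+\frac1t\sum_kb_k\partial_{b_k}V+\tfrac12\sum_k(\partial_{b_k}V)^2 .
$$

A factor $P=|z_k-x_j|^2$ of $R$ contributes $2b_k^2/P^2$ to the bracket, and a number in $[0,2]$ to $\sum_k b_k\partial_{b_k}V$. A factor $P$ of the form (5) contributes $4d^2/P$ and a number in $[0,4]$, respectively. By continuity, on all of $\{R>0\}$,

$$
\mathcal LV\ge0,\qquad \mathcal L|w|^2\le N+N^2+2|w|^2/T .
$$

Choose a constant $c_0$ such that $U=c_0+|w|^2-V\ge1+|w|^2/2$. The sublevel sets of $U$ are compact in $\{R>0\}$, and $\mathcal LU\le c_1U$ for some $c_1$. Thus $e^{-c_1t}U$ is a nonnegative local supermartingale, and the diffusion reaches neither infinity nor $\{R=0\}$ in finite time.

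Now start with $m=0$ and the density $\Phi(T,\cdot)$. Run (10) until two coordinates of $x$ meet, pass from $w$ to $w^+$, and continue. We have $w^+\in E_{m+1}$, since $R(w)>0$ and no other living walkers meet at that instant. We call the result the *lifted process*.

*Proof of Proposition 1.* By Girsanov's theorem and localization, $\mathbf b_k$ does not return to the origin after $\sigma_k$. Itô's formula gives

$$
db_k=d\beta_k+\Big(\frac1{2b_k}+\frac{b_k}t+\tfrac12\partial_{b_k}\log R\Big)dt ,\tag{11}
$$

where $\beta_k$ is the radial part of the noise, with $d\langle\beta_k\rangle=dt/2$. This is (4), the term $1/2b_k$ coming from $\zeta=\bar z_k$. Continue the two dead walkers as $a_k\mp\beta_k$. By Lévy's characterization, the $N$ paths so obtained have the increments of independent standard Brownian motions. This proves existence.

Suppose that two solutions $b,b'$ for the same paths agree up to a time $r$. We have $R>0$ at time $r$. So for a short time afterwards the drift in (11) is the sum of a Lipschitz function of $b$ and the decreasing function $1/2b_k$. It follows that $\frac d{dt}|b-b'|^2\le c|b-b'|^2$ there, and the solutions continue to agree. ∎

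## III. IMHOF-TYPE RELATION AND THE REAL ELLIPTIC ENSEMBLE

### A. Law of the lifted process

Let $q_u(\mathbf b)=(\pi u)^{-3/2}e^{-|\mathbf b|^2/u}$. From now on a Brownian motion in $\mathbb R^3$ has this kernel, that is, the generator $\frac14\Delta$.

We define a finite measure $\mathbb W_{t,m}(ds,d\omega)$ as follows. The times $T<s_1<\dots<s_m\le t$ carry Lebesgue measure. Given these times, the paths $\omega_1,\dots,\omega_m$ on $[T,t]$ are independent. The path $\omega_k$ stays at the origin until $s_k$ and is a Brownian motion in $\mathbb R^3$ afterwards.

**Theorem 1.** *Let $N\ge2$ and $0<T<t$.*

*(a) On the event that exactly $m$ pairs are dead at time $t$, the joint law of their death times, their paths $\mathbf b_k|_{[T,t]}$, and the positions $x(t),a(t)$ is*

$$
F_m\big(t,x,a,\omega(t)\big)\;\mathbb W_{t,m}(ds,d\omega)\,dx\,da .\tag{12}
$$

*(b) $Z(t)$ has the law of the spectrum of $M_t$.*

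As in Imhof's relation, the density in (12) depends only on the end points. The proof uses one lemma and one known formula.

For $r\ge T$ and $\mathbf c\in(\mathbb R^3)^m$, define a finite measure on $E_m$ by

$$
\Lambda^m_{r,\mathbf c}(dw)=F_m(r,x,a,\mathbf c)\,dx\,da\,\delta_{\mathbf c}(d\mathbf b).
$$

Let $W_{r,\mathbf c}$ be the law of $m$ independent Brownian motions in $\mathbb R^3$ started from $\mathbf c$ at time $r$.

**Lemma.** *Start the lifted process at time $r$ from $\Lambda^m_{r,\mathbf c}$, and let $\sigma$ be the next death time.*

*(a) For $t>r$, the law of $(\mathbf b|_{[r,t]},w(t))$ on $\{\sigma>t\}$ is at most $W_{r,\mathbf c}(d\omega)\,\Lambda^m_{t,\omega(t)}(dw)$.*

*(b) If $m<\nu$, the law of $(\sigma,\mathbf b|_{[r,\sigma]},w^+)$ is at most $ds\,W_{r,\mathbf c}(d\omega)\,\Lambda^{m+1}_{s,(\omega(s),0)}(dw^+)$, with $\omega$ stopped at $s$.*

The lemma is derived from (7) and (9) in the Appendix.

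The known formula is the eigenvalue density of Lehmann and Sommers [4,6]. On the event that $M_t$ has exactly $m$ nonreal pairs $a_k\pm ib_k$, $b_k>0$, listed in random order, its spectrum $z$ has the law

$$
\frac{2^m}{m!}\,|\Phi(t,z)|\prod_{k=1}^m\mathrm{erfc}\Big(\frac{b_k}{\sqrt{t-T}}\Big)\,dx\,da\,db .\tag{13}
$$

This is Eq. (2.7) of [7] with $\tau=2T/t-1$ and scale parameter $1/t$. It is obtained there from the case $\tau=0$ by rescaling and multiplying by a function of $\mathrm{tr}\,M^2$, which is valid for all $|\tau|<1$.

*Proof of Theorem 1.* The initial law is $\Lambda^0_T$. Apply part (b) of the lemma $m$ times, using the strong Markov property at each death, and then apply part (a). This shows that the law in statement (a) is at most (12). It remains to compare total masses.

The substitution $u\mapsto b/\sqrt u$ gives

$$
4\pi b^2\int_T^tq_{t-s}(\mathbf b)\,ds=4b\;\mathrm{erfc}\Big(\frac b{\sqrt{t-T}}\Big).\tag{14}
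$$

The function $F_m$ is symmetric in the pairs, and $F_m\prod_k2b_k=|\Phi|$. Relabel the pairs in (12) at random, and integrate over the death times, the earlier parts of the paths and the directions of the $\omega_k(t)$. By (14) the result is exactly (13).

The masses of (12), summed over $m$, therefore equal one. So do the probabilities that these measures dominate, because the lifted process exists for all time. Equality must hold for every $m$, which proves (a). The integration just made proves (b). ∎

### B. Meaning of the error function

By (14), each error function in (13) is an integral over the time at which a pair left the real axis. More precisely, (12) shows that the death times of the pairs in $Z(t)$ are independent given $Z(t)$. A pair at height $b$ died after time $s\in[T,t)$ with conditional probability

$$
\frac{\mathrm{erfc}\big(b/\sqrt{t-s}\big)}{\mathrm{erfc}\big(b/\sqrt{t-T}\big)} .
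$$

## IV. HEIGHTS AND ANTISYMMETRIC GAUSSIAN MATRICES

### A. Solution of the vertical motion

In (4) each height interacts with every other point. We now show that the heights become conditionally independent when the horizontal motion is not observed.

Let $y_1,\dots,y_\nu$ be the positive eigenvalues of a copy of $iA/\sqrt T$, in random order. Their density is [18]

$$
\varpi(y)\propto\prod_{k<l}(y_k^2-y_l^2)^2\prod_ky_k^{2\epsilon}e^{-Ty_k^2}.\tag{15}
$$

For $y>0$, let $Q_y$ be the law of the following path on $[T,\infty)$. Take $\sigma-T$ exponential with rate $y^2$, an independent Brownian motion $\mathbf B$ in $\mathbb R^3$ started at the origin, and a unit vector $\mathbf e$. Put

$$
b(t)=\begin{cases}0,&t\le\sigma,\\ \big|\mathbf B(t-\sigma)+(t-\sigma)\,y\,\mathbf e\big|,&t>\sigma.\end{cases}\tag{16}
$$

**Theorem 2.** *Let $N\ge2$ and $T>0$. Choose $y$ with density (15) and, given $y$, choose independent paths with laws $Q_{y_1},\dots,Q_{y_\nu}$. As an unordered family, these paths have the law of the heights $\{b_1,\dots,b_\nu\}$ on $[T,\infty)$.*

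*In particular, the speeds $\lim_{t\to\infty}b_k(t)/t$ exist and have, in random order, the law (15). The set of all death times satisfies*

$$
\{\sigma_1,\dots,\sigma_\nu\}\overset{d}{=}\{T+\mathcal E_1/y_1^2,\dots,T+\mathcal E_\nu/y_\nu^2\},\tag{17}
$$

*where the $\mathcal E_k$ are standard exponential variables, independent of each other and of $y$.*

*Proof.* By Theorem 1(a), on $\{\sigma_\nu\le t\}$ the lifted heights have the density $H(t,\omega(t))$ with respect to $\mathbb W_{t,\nu}$, where

$$
H(t,\mathbf b)=\int F_\nu(t,x,a,\mathbf b)\,dx\,da .
$$

At most one walker is alive, so this integral has no ordering constraint. Taking Fourier transforms in (8) gives

$$
\Phi(t,z)=C'\int_{\mathbb R^N}h(p)\,e^{-t|p|^2/2+ip\cdot z}\,dp ,
$$

with $C'$ independent of $t$ and $z$. For fixed heights the integrand is a Schwartz function of $p$, so Fourier inversion applies. Integration over $a_k$ sets the variables dual to $(\bar z_k,z_k)$ equal to $(y_k,-y_k)$, with $y_k\in\mathbb R$. If $N$ is odd, integration over $x$ sets the remaining variable to zero. On this subspace the integrand is a constant times

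$$
\prod_{k<l}(y_k^2-y_l^2)^2\prod_ky_k^{1+2\epsilon}\,e^{-ty_k^2+2y_kb_k}.
$$

Combining $y_k$ with $-y_k$ and dividing by $\prod_k2ib_k$, we get

$$
H(t,\mathbf b)=\kappa\int_{(0,\infty)^\nu}\varpi(y)\prod_k\Big[y_k^2\,e^{-(t-T)y_k^2}\,\frac{\sinh2y_kb_k}{2y_kb_k}\Big]dy ,\tag{18}
$$

where $\kappa$ does not depend on $t$ or $\mathbf b$.

Now consider the vector path inside (16), with $\mathbf e$ chosen uniformly on the sphere. This choice does not change $Q_y$. The time $\sigma$ has density $y^2e^{-(s-T)y^2}$. Given $\sigma=s\le t$ and $\mathbf e$, the Cameron–Martin density of the path up to time $t$ is $\exp[2y\,\mathbf e\cdot\omega(t)-(t-s)y^2]$. The product of these two densities, averaged over $\mathbf e$, is the bracket in (18).

So on the event that all $\nu$ paths have started by time $t$, the two laws on $[T,t]$ agree up to the factor $\kappa/\nu!$. Under both laws the probability of this event tends to one as $t\to\infty$, and therefore $\kappa=\nu!$. Restricting to a fixed bounded time interval and letting $t\to\infty$ proves that the laws are equal. The remaining statements are read from (16). ∎

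### B. Imaginary parts of the eigenvalues

By (14) and the bracket in (18), the law of $b(T+u)$ under $Q_y$ is

$$
K_u(y,db)=e^{-uy^2}\Big[\delta_0(db)+2y\sinh(2yb)\,\mathrm{erfc}\big(b/\sqrt u\big)\,db\Big],\qquad b\ge0 .\tag{19}
$$

Theorems 1(b) and 2 now give a statement about matrices only.

**Corollary.** *Let $N\ge2$ and $t>T$. Choose $y$ with density (15) and, given $y$, choose independent $\eta_k$ with laws $K_{t-T}(y_k,\cdot)$. The multiset $\{\pm\eta_1,\dots,\pm\eta_\nu\}$, with one more zero if $N$ is odd, has the law of the imaginary parts of the eigenvalues of $M_t$.*

The Ginibre matrix $G$ is the case $t=1$, $T=1/2$. The $\pm iy_k$ are then the nonzero eigenvalues of an antisymmetric matrix with independent standard Gaussian entries above the diagonal. Each $y_k$ yields two real eigenvalues with probability $e^{-y_k^2/2}$, and a nonreal pair otherwise.

### C. Limit $N\to\infty$

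Let $n(t)$ be the number of living walkers, and put $\mathsf s(v)=\sin(\pi v)/\pi v$.

**Theorem 3.** *Fix $T>0$ and let $N\to\infty$.*

*(a) Let $f$ be a bounded measurable functional of one height path, with $\int_0^\infty Q_y(|f|)\,dy<\infty$. Then $N^{-1/4}\big(\sum_kf(b_k)-E\sum_kf(b_k)\big)$ converges in law to a centered Gaussian variable of variance*

$$
\frac{\sqrt{2T}}\pi\int_0^\infty\mathrm{Var}_{Q_y}(f)\,dy .
$$

*In particular, the process $N^{-1/4}\big(n(T+u)-En(T+u)\big)$, $u>0$, converges in finite-dimensional distributions to the centered Gaussian process with covariance*

$$
\sqrt{\frac{8T}\pi}\,\bigg(\frac1{\sqrt{\max(u,u')}}-\frac1{\sqrt{u+u'}}\bigg).\tag{20}
$$

*(b) Let the parity $\epsilon$ be fixed. The points $\pi^2(\sigma_k-T)/(2NT)$ converge in law, as a point process on $(0,\infty]$, to $\{\mathcal E_k/v_k^2\}$. Here $\{v_k\}$ is the determinantal process on $(0,\infty)$ with kernel $\mathsf s(v-v')+(-1)^\epsilon\,\mathsf s(v+v')$, independent of the $\mathcal E_k$.*

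By (19), the condition in (a) holds for any bounded $f$ that vanishes unless $b(t_0)\le L$, for some fixed $t_0>T$ and $L<\infty$. At a single time, Gaussian fluctuations of the number of real eigenvalues are known [19]. For $T=u=u'=1/2$, (20) reproduces the constant $(2-\sqrt2)\sqrt{2/\pi}$ of [20].

*Proof.* Let $\varphi_l$ be the orthonormal Hermite functions for the weight $e^{-\xi^2}$, and put $\mathcal K_N(\xi,\xi')=\sum_{l<N}\varphi_l(\xi)\varphi_l(\xi')$. By (15), the points $\sqrt T\,y_k$ form a determinantal process on $(0,\infty)$ with the projection kernel

$$
\mathcal J_N(\xi,\xi')=\mathcal K_N(\xi,\xi')+(-1)^\epsilon\mathcal K_N(\xi,-\xi').
$$

We use two classical estimates:

$$
|\mathcal K_N(\xi,\xi')|\le c\sqrt N,\qquad
\mathcal K_N(\xi,\xi')=\frac{\sin\big(\sqrt{2N}(\xi-\xi')\big)}{\pi(\xi-\xi')}+o(\sqrt N).\tag{21}
$$

The first holds everywhere, by Mehler's formula with parameter $1-1/N$ and the Cauchy–Schwarz inequality. The second holds uniformly on bounded sets. It follows by summing the expansion $\varphi_l(\xi)=\pi^{-1/2}(2/l)^{1/4}[\cos(\sqrt{2l}\,\xi-l\pi/2)+o(1)]$ [21].

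We claim that for every $\phi\in L^1\cap L^2(0,\infty)$,

$$
N^{-1/2}E\sum_k\phi(y_k)\to\frac{\sqrt{2T}}\pi\int_0^\infty\phi,\qquad
N^{-1/2}\,\mathrm{Var}\sum_k\phi(y_k)\to0 .\tag{22}
$$

First let $\phi$ be the indicator of a compact interval in $(0,\infty)$, and let $I$ be the corresponding interval for $\xi$. The mean is given by (21). The variance equals $\int_I\mathcal J_N(\xi,\xi)\,d\xi-\iint_{I^2}\mathcal J_N^2$. Restrict the double integral to $|\xi-\xi'|\le L/\sqrt N$, and let $N\to\infty$ and then $L\to\infty$. Since $\int_{\mathbb R}\mathsf s^2=1$, the variance is $o(\sqrt N)$.

For general $\phi$, the two quantities in (22) are bounded by constant multiples of $\|\phi\|_1$ and $\|\phi\|_2^2$, uniformly in $N$. Approximation by step functions proves the claim.

To prove (a), use Theorem 2 and put $\bar f(y)=Q_y(f)$. The centered sum equals

$$
\sum_k\big[f(b_k)-\bar f(y_k)\big]+\Big[\sum_k\bar f(y_k)-E\sum_k\bar f(y_k)\Big].
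$$

Both $\bar f$ and $y\mapsto\mathrm{Var}_{Q_y}(f)$ are bounded and integrable. By (22), the second part is $o(N^{1/4})$ in $L^2$. Given $y$, the first part is a sum of independent, centered, uniformly bounded variables. Its conditional variance, divided by $\sqrt N$, converges in probability to the stated value, again by (22). Lindeberg's theorem gives the limit.

Since $n(t)=\epsilon+2\sum_k1\{b_k(t)=0\}$, linear combinations of these indicators give the covariance

$$
\frac{4\sqrt{2T}}\pi\int_0^\infty\big(e^{-\max(u,u')y^2}-e^{-(u+u')y^2}\big)dy ,
$$

which is (20).

To prove (b), put $v_k=\sqrt{2NT}\,y_k/\pi$. By (17), the rescaled death times have the law of $\{\mathcal E_k/v_k^2\}$. Take a continuous test function $\phi\ge0$ on $(0,\infty]$ that vanishes on some interval $(0,\theta)$. The Laplace functional is $E\prod_k(1-\chi(v_k))$, where

$$
0\le\chi(v)=1-Ee^{-\phi(\mathcal E/v^2)}\le e^{-\theta v^2}.
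$$

By (21), the kernel of $\{v_k\}$ is uniformly bounded and converges pointwise to the stated one. The Fredholm series converges by Hadamard's inequality and dominated convergence. ∎

## V. COMPLEX AND QUATERNION ENSEMBLES

The force in (2) refers neither to $T$ nor to a symmetry class. It also produces the other two elliptic ensembles [22]. Put $\gamma=t(t-T)/T$, so that $1/\gamma=1/(t-T)-1/t$.

**Theorem 4.** *Fix $t>T$.*

*(a) Let $N=2\nu$. Start the lifted process at time $T$ with all walkers dead, all heights zero, and midpoints of density proportional to $h(a)^4e^{-|a|^2/T}$. Then $z_1(t),\dots,z_\nu(t)$ have the quaternion elliptic density, proportional to*

$$
\prod_{k<l}|z_k-z_l|^2|z_k-\bar z_l|^2\prod_kb_k^2\,e^{-a_k^2/t-b_k^2/\gamma}.
$$

*(b) Let $N$ points $z_k=a_k+ib_k$ obey (2) with independent complex noises and no conjugate partners. Start them at time $T$ on the real axis, with density proportional to $h(a)^2e^{-|a|^2/T}$. Then they never collide, and at time $t$ they have the complex elliptic density, proportional to $|h(z)|^2\prod_ke^{-a_k^2/t-b_k^2/\gamma}$.*

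*Proof.* (a) The initial law is a multiple of $\Lambda^\nu_{T,0}$, and there are no further deaths. By part (a) of the lemma, the law at time $t$ is at most the same multiple of $F_\nu(t,w)\prod_kq_{t-T}(\mathbf b_k)\,dw$. We have

$$
\int q_u(\mathbf b)\,\frac{\sinh2yb}{2yb}\,d\mathbf b=e^{uy^2},
$$

so by (18) the latter measure has mass $H(T,0)$. This is also the mass of $\Lambda^\nu_{T,0}$, and equality follows. Integration over directions gives the factors $b_k^2$.

(b) Take $F=\Phi(t,z)\Phi(t,\bar z)$ and $R=|h(z)|^2$, with scalar $b_k\in\mathbb R$ and no variables $x$. The generator again has the form (10), and (7) holds by the same change of variables. The function $V=\log R$ is harmonic in each $z_k$, and $0\le\sum_kb_k\partial_{b_k}V\le N^2$. So the argument of Sec. II C excludes collisions and explosion.

The proof of (A1) in the Appendix applies unchanged. Starting from $F(T,a)\,da$, it bounds the law at time $t$ by

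$$
F(t,z)\prod_k\frac{e^{-b_k^2/(t-T)}}{\sqrt{\pi(t-T)}}\;da\,db .
$$

The monic planar orthogonal polynomials for the weight $e^{-a^2/t-b^2/\gamma}$ have squared norms $\pi\sqrt{t\gamma}\;l!\,[(t+\gamma)/2]^l$, by Eq. (4.31) of [7]. The mass of the bound is therefore a constant times

$$
t^{-N^2}(t-T)^{-N/2}(t\gamma)^{N/2}(t+\gamma)^{N(N-1)/2}.
$$

Since $t+\gamma=t^2/T$, this does not depend on $t$. Letting $t\downarrow T$ identifies it with the initial mass, and equality follows. ∎

## VI. CONCLUDING REMARKS

The matrix (1) describes the walkers at every fixed time $t>0$. Up to $T$ its eigenvalues are their positions. After $T$ a nonreal pair of eigenvalues corresponds to two dead walkers, and (4) computes its imaginary part from the paths. One family of numbers $y_k$ governs both the rates at which pairs die and the speeds at which they leave the axis. Between $T$ and $2T$, Eq. (2) carries the Gaussian orthogonal, unitary and symplectic ensembles to the three Ginibre ensembles.

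Theorems 1(a) and 2 are statements about paths, but the identification with a matrix spectrum is proved one time at a time. We do not claim that $Z$ is the eigenvalue process of a Gaussian matrix process. Whether (2) has a natural lift to matrices, and whether it can be solved with infinitely many points, are left open.

## APPENDIX: PROOF OF THE LEMMA

Let $\mu_s$ be the law of $w(s)$ on $\{\sigma>s\}$. For $s>r$ put

$$
\Theta(s,\mathbf b)=\prod_kq_{s-r}(\mathbf b_k-\mathbf c_k),\qquad \rho=F_m\Theta .
$$

Using $\partial_s\Theta=\frac14\Delta_{\mathbf b}\Theta$ and (7), we find on $E_m$

$$
\begin{aligned}
\mathcal L^*\rho&=\Theta\big(\tfrac12\Delta_x+\tfrac14\Delta_a\big)F_m+\tfrac14\Delta_{\mathbf b}(F_m\Theta)-\tfrac12\nabla_{\mathbf b}\cdot(\Theta\nabla_{\mathbf b}F_m)\\
&=\Theta\big(\tfrac12\Delta_x+\tfrac14\Delta_a-\tfrac14\Delta_{\mathbf b}\big)F_m+\tfrac14F_m\Delta_{\mathbf b}\Theta=\partial_s\rho .
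\end{aligned}
$$

Moreover $\rho(s,w)\,dw\to\Lambda^m_{r,\mathbf c}$ vaguely as $s\downarrow r$.

*Law at one time.* We show that

$$
\mu_t(dw)\le\rho(t,w)\,dw .\tag{A1}
$$

Let $f\in C_c^\infty(E_m)$ be nonnegative. Let $D$ be a bounded open set with smooth boundary such that $\mathrm{supp}f\subset D$ and $\bar D\subset E_m$. Define

$$
\psi(s,w)=E_{s,w}\big[f(w(t));\ \text{no exit from }D\text{ up to time }t\big].
$$

The operator $\mathcal L$ is uniformly elliptic with smooth coefficients on $[r,t]\times\bar D$. Hence $\psi$ is smooth up to the boundary, solves $(\partial_s+\mathcal L)\psi=0$, and vanishes on $\partial D$ [23]. As $\psi\ge0$, its outward conormal derivative $\partial_{\mathrm n}\psi$ is nonpositive. Green's formula gives

$$
\frac d{ds}\int_D\psi\rho=\int_D(\psi\,\mathcal L^*\rho-\rho\,\mathcal L\psi)=-\int_{\partial D}\rho\,\partial_{\mathrm n}\psi\ge0 .
$$

Therefore $\int_D\psi(r,\cdot)\,d\Lambda^m_{r,\mathbf c}\le\int f\rho(t,\cdot)$. Let $D$ increase to $E_m$. By Sec. II C the process leaves $E_m$ only at time $\sigma$, so the left side increases to $\int f\,d\mu_t$. This proves (A1).

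*Law at the next death.* Fix $j<n$. Replace $x_j,x_{j+1}$ by their gap $g$ and their midpoint $a_{m+1}$. The Jacobian is one, and

$$
\tfrac12\big(\partial_{x_j}^2+\partial_{x_{j+1}}^2\big)=\partial_g^2+\tfrac14\partial_{a_{m+1}}^2 .
$$

Let $f(s,w)\ge0$ be smooth, with compact support in the open set where $s>r$, $R>0$, and $x_i<x_{i+1}$ for all $i\ne j$. Dynkin's formula for $fe^{-g/\delta}$, with $0<\delta<1$, gives

$$
E\big[f(\sigma,w(\sigma-))\big]=\int ds\int e^{-g/\delta}\big[\delta^{-2}f-2\delta^{-1}\partial_gf+(\partial_s+\mathcal L)f\big]\,d\mu_s .
$$

Only a meeting of $x_j$ and $x_{j+1}$ contributes to the left side.

On the support of $f$, (A1) and (9) bound the density of $\mu_s$ by a constant times $g$. The last two terms thus contribute $O(\delta)$. The first term is nonnegative, so replacing $\mu_s$ by $\rho$ can only increase it. Since $\int_0^\infty\delta^{-2}g\,e^{-g/\delta}dg=1$, letting $\delta\downarrow0$ yields

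$$
E\big[f(\sigma,w(\sigma-))\big]\le\int ds\int_{\{g=0\}}f\,\partial_g\rho .
$$

By (9), $\partial_g\rho=F_{m+1}(s,w^+)\Theta(s,\mathbf b)$ on this wall. As $j$ runs from $1$ to $n-1$, the midpoint runs through the $n-1$ intervals into which the remaining walkers divide $\mathbb R$. Summing over $j$, we obtain

$$
\text{law of }(\sigma,w^+)\ \le\ ds\int\Theta(s,\mathbf b)\,\Lambda^{m+1}_{s,(\mathbf b,0)}(dw^+)\,d\mathbf b .\tag{A2}
$$

*Laws of paths.* Inequality (A1) says that $\mu_t\le\int\Theta(t,\mathbf b)\,\Lambda^m_{t,\mathbf b}\,d\mathbf b$. The right side is a mixture of initial measures of the same kind. By the Markov property, (A1) can therefore be iterated along any times $r=r_0<r_1<\dots<r_p=t$. This proves part (a) for events that involve the path $\mathbf b$ at finitely many times.

For part (b), note that $\sigma$ has no atoms. On $\{r_i<\sigma<r_{i+1}\}$, iterate (A1) up to $r_i$ and then apply (A2). This proves (b) for events that involve $\sigma\le t$, $w^+$, and the stopped path at finitely many times.

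In each case these events form an algebra that generates the full $\sigma$-field. The dominating measures are finite on bounded time intervals, because the decay $e^{-|\mathbf b-\mathbf c|^2/(s-r)}$ of $\Theta$ outweighs the growth $e^{|\mathbf b|^2/s}$ in (6). The monotone class theorem extends both inequalities to all events. ∎

## References

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] M. Katori and H. Tanemura, Phys. Rev. E **66**, 011105 (2002); cond-mat/0203549.

[3] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[4] N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991).

[5] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[6] A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

[7] P. J. Forrester and T. Nagao, J. Phys. A **41**, 375003 (2008); equation numbers refer to arXiv:0806.0055.

[8] R. Tribe and O. Zaboronski, Electron. J. Probab. **16**, 2080 (2011); arXiv:1009.4565.

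[9] B. Garrod, M. Poplavskyi, R. Tribe, and O. Zaboronski, Ann. Henri Poincaré **19**, 3635 (2018).

[10] R. Tribe and O. Zaboronski, J. Math. Phys. **55**, 063304 (2014); arXiv:1212.6949.

[11] P. Bourgade and G. Dubach, arXiv:1801.01219, Appendix A; S. Yabuoku, arXiv:2004.05872.

[12] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[13] H. Osada, Probab. Theory Relat. Fields **153**, 471 (2012); F. Bolley, D. Chafaï, and J. Fontbona, Ann. Appl. Probab. **28**, 3152 (2018).

[14] J.-P. Imhof, J. Appl. Probab. **21**, 500 (1984).

[15] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[16] P. Śniady and Á. Urbán, arXiv:2602.10782; P. Śniady, arXiv:2602.13183.

[17] L. C. G. Rogers and J. W. Pitman, Ann. Probab. **9**, 573 (1981).

[18] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004), Chap. 13.

[19] P. J. Forrester, arXiv:2305.09124; S.-S. Byun, L. Molag, and N. Simm, arXiv:2305.02753.

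[20] P. J. Forrester and T. Nagao, Phys. Rev. Lett. **99**, 050603 (2007).

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence, 1975), Sec. 8.22.

[22] Y. V. Fyodorov, B. A. Khoruzhenko, and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997); E. Kanzieper, J. Phys. A **35**, 6631 (2002).

[23] A. Friedman, *Partial Differential Equations of Parabolic Type* (Prentice-Hall, Englewood Cliffs, 1964), Chap. 3.
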